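# A reaction–diffusion limit for a marginally stable fast hyperbolic PDE coupled with a slow ODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a slow ODE coupled with a fast one-dimensional transport system whose boundary-layer system is only marginally stable. The speeds are constant, the couplings are Lipschitz, and the boundary condition is linear up to a term of the order of the time-scale ratio $\varepsilon$. We assume that the transit times have rank $r\ge2$ over $\mathbb Q$ and that the marginal modes satisfy a nondegeneracy condition. The reduced order system is then a reaction–diffusion system on $\mathbb R^{r-1}$, whose spatial mean drives the ODE. On bounded time intervals, it approximates every continuous solution of the full system, and each of its almost periodic solutions is a limit of such solutions. We deduce that the full system is exponentially stable in the supremum norm, uniformly for small $\varepsilon$, if and only if the reaction–diffusion system is. As applications, we exhibit Turing instabilities that the usual lumped model misses. We also construct, for each $r_0\ge2$, a nonlinear network that, for $r\ge2$ and small $\varepsilon$, is globally stable exactly when $r\le r_0$.

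## I. INTRODUCTION

Networks of pipes, cables or optical fibers connected to a tank, a circuit or a dynamic controller are modeled by hyperbolic partial differential equations (PDEs) coupled at the boundary with ordinary differential equations (ODEs) [1]. Waves often cross the network much faster than the ODE evolves. The singular perturbation method [2] then replaces the full system by a *boundary-layer system* for the fast transient and a *reduced order system* for the slow motion.

For linear transport equations, Tang and Mazanti [3] justified this method under a Lyapunov matrix inequality. Arias, Marx and Mazanti [4] proved that exponential stability of the two subsystems is enough; see also [5] for an abstract setting. These results leave out the edge of the stability region of the boundary-layer system, which contains closed networks that conserve mass and networks at the onset of self-oscillation. In finite dimension one adds the neutral modes to the slow variables and obtains another ODE, which we call the *lumped model*. A model of this kind is justified in [6], on bounded time intervals, for linear transport with equal speeds. However, a marginally stable hyperbolic system has infinitely many poles near the imaginary axis, so the lumped model need not decide stability.

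We identify the system that does. Consider

$$
\begin{cases}
\dot z(t)=f(z(t),y(1,t)),\\
\varepsilon y_t(x,t)+\Lambda y_x(x,t)=0,\qquad x\in(0,1),\\
y(0,t)=G_1y(1,t)+\varepsilon g(z(t),y(1,t)),\\
z(0)=z_0,\quad y(\cdot,0)=y_0.
\end{cases}\tag{1}
$$

Here $z\in\mathbb R^n$, $y\in\mathbb R^m$, the matrix $G_1$ is real, and $\Lambda=\operatorname{diag}(1/\tau_j)$ with transit times $\tau_j>0$. The maps $f,g$ are globally Lipschitz and vanish at the origin. The term $\varepsilon g$ has an effect of order one, because marginal modes accumulate it over about $1/\varepsilon$ reflections.

Let $r$ be the rank of $\tau_1,\dots,\tau_m$ over $\mathbb Q$. For $r\ge2$, and under Assumption II.1 below, we prove that the reduced order system is a parabolic system in $r-1$ space dimensions, although (1) has one space variable and no diffusion. The new space variable is a second, arithmetic, coordinate of the fast time. The parabolic system describes the limits of solutions of (1) and characterizes its uniform exponential stability, both local and global. Its dimension matters: raising the rank by one can destroy global stability while the linearization remains stable.

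Space-time descriptions of delay equations have a long history. Giacomelli and Politi [7] derived a Ginzburg–Landau equation for one large delay, and error estimates for scalar equations are proved in [8]. Two delays of different orders of magnitude lead to planar patterns [9]. Closest to our setting, Kashchenko [10], [11] derives quasi-normal forms that give approximate solutions of equations with two large delays of the same order. For incommensurate delays, we know of no earlier result that approximates all solutions, proves a converse, or gives an equivalence of nonlinear stability properties.

Our proof borrows several ideas:

- the torus description of exponential polynomials [12] and the lattice representation of difference equations [13];
- the star map of cut-and-project sets [14];
- Fourier estimates of discrete Green functions [15], [16];
- the iteration of amplitude approximations [17].

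Section II introduces the two subsystems. Section III states and proves the main results. Section IV compares them with the lumped model, Section V applies them to networks, and Section VI concludes.

*Notation.* We write $\|\cdot\|$ for supremum norms, $\mathbb T^r=\mathbb R^r/2\pi\mathbb Z^r$, $x_+=\max(x,0)$, and $M^+$ for the Moore–Penrose inverse. The space $AP$ of almost periodic functions on $\mathbb R^d$ is the uniform closure of the trigonometric polynomials. The mean $\mathfrak M V$ of $V\in AP$ is the limit of its averages over large cubes. Constants $C$ may depend on the system and on a time horizon $T$, but not on $\varepsilon$ or on the initial data.

## II. PRELIMINARIES

### A. Singular perturbation method

Set $w(s)=y(1,\varepsilon s)$. The method of characteristics gives, for $s\ge0$,

$$
y_j(x,\varepsilon s)=w_j(s+(1-x)\tau_j),\qquad \mathcal Mw(s)=\varepsilon g(z(\varepsilon s),w(s)),\tag{2}
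$$

where $(\mathcal Mw)_j(s)=w_j(s+\tau_j)-(G_1w(s))_j$. The boundary-layer system is $\mathcal Mw=0$. Its characteristic function is $\Delta_{\rm bls}(\lambda)=\det(I_m-e^{-\lambda\Lambda^{-1}}G_1)$.

Let $\Gamma=\mathbb Z\tau_1+\dots+\mathbb Z\tau_m$, and let the entries of $\beta\in\mathbb R^r$ form a basis of this group. Write $\tau_j=\beta\cdot\ell_j$ with $\ell_j\in\mathbb Z^r$, and define

$$
M(\theta)=\operatorname{diag}(e^{i\ell_j\cdot\theta})-G_1 .
$$

Then $\det M(-i\lambda\beta)=e^{\lambda\sum\tau_j}\Delta_{\rm bls}(\lambda)$. By Kronecker's theorem, every half-line $\{\omega\beta:\omega\ge\omega_0\}$ is dense in $\mathbb T^r$. In the exponentially stable case treated in [4], $M$ is invertible on all of $\mathbb T^r$. We consider the case where invertibility fails at one point and its opposite.

**Assumption II.1.** We have $r\ge2$ and the following properties.

**(A1)** $\Delta_{\rm bls}$ has no root with positive real part.

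**(A2)** For some $\theta_*\in\mathbb T^r$, the matrix $M$ is singular on $\mathbb T^r$ exactly at $\pm\theta_*$. We put $(\mathbb K,c)=(\mathbb R,1)$ if $\theta_*=-\theta_*$ in $\mathbb T^r$, and $(\mathbb K,c)=(\mathbb C,2)$ otherwise.

**(A3)** Expand $M(\theta_*+\eta)=M_*+M_1(\eta)+M_2(\eta)+O(|\eta|^3)$ in homogeneous terms. There are $R\in\mathbb K^{m\times k}$ and $L\in\mathbb K^{k\times m}$, whose columns and rows are bases of the right and left kernels of $M_*$, and $v\in\mathbb R^r$ with $v\cdot\beta=1$, such that
$$LM_1(\eta)R=i(v\cdot\eta)I_k.$$
Moreover, for real $\eta\ne0$ orthogonal to $v$, all eigenvalues of
$$Q(\eta)=LM_2(\eta)R-LM_1(\eta)M_*^+M_1(\eta)R$$
have positive real part.

Condition (A3) says that the marginal modes share one group velocity and that nearby modes are damped at second order. When $r\ge2$, the assumption holds for instance for every stochastic matrix with positive entries; see Section V. It is in force throughout Sections II–IV.

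Split the domain of $M(\theta_*+\eta)$ as $\operatorname{ran}R\oplus(\ker M_*)^\perp$ and its target as $(\operatorname{ran}M_*)^\perp\oplus\operatorname{ran}M_*$. Identify the first summands with $\mathbb C^k$ through $R$ and $L$. For small complex $\eta$ the lower right block is invertible, and its Schur complement $S$ satisfies

$$
\begin{aligned}
S(\eta)&=i(v\cdot\eta)I_k+Q(\eta)+O(|\eta|^3),\\
M(\theta_*+\eta)^{-1}&=R(\eta)S(\eta)^{-1}L(\eta)+E(\eta).
\end{aligned}\tag{3}
$$

Here $S,R(\cdot),L(\cdot),E$ are analytic, $R(0)=R$ and $L(0)=L$. The second identity holds wherever $S$ is invertible.

Let $d=r-1$, and fix a real $d\times r$ matrix $\Pi$ of rank $d$ with $\Pi v=0$. For $\gamma=\beta\cdot\ell\in\Gamma$ and $\kappa\in\mathbb R^d$, set

$$
\gamma^\star=\Pi\ell,\qquad \chi(\gamma)=e^{i\theta_*\cdot\ell},\qquad D(\kappa)=Q(\Pi^T\kappa).
$$

The group $\Gamma$ is dense in $\mathbb R$, but $\mathcal L=\{(\gamma,\gamma^\star):\gamma\in\Gamma\}$ is a lattice in $\mathbb R\times\mathbb R^d$. Changing $\Pi$ amounts to a linear change of coordinates in $\mathbb R^d$, which does not affect our theorems. In Section III we may therefore assume that $\mathcal L$ has covolume one.

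To a function $U(t,\xi)\in\mathbb K^k$ we associate the signal

$$
[U]_\varepsilon(\gamma)=\operatorname{Re}\big(\chi(\gamma)\,R\,U(\varepsilon\gamma,\sqrt\varepsilon\,\gamma^\star)\big),\qquad\gamma\in\Gamma .
$$

A mode $e^{\lambda t+i\kappa\cdot\xi}$ of $U$ corresponds to $\eta=\sqrt\varepsilon\,\Pi^T\kappa-i\varepsilon\lambda\beta$, for which $S(\eta)=\varepsilon(\lambda I_k+D(\kappa))+O(\varepsilon^{3/2})$. This suggests the reduced order system

$$
\begin{cases}
\dot Z(t)=\mathfrak M\big[f_{\rm av}(Z(t),U(t,\cdot))\big],\\
U_t+D(-i\nabla_\xi)U=g_{\rm av}(Z,U),\qquad \xi\in\mathbb R^{d}.
\end{cases}\tag{4}
$$

To define its nonlinearities, let $\mathbb S$ be the closure of $\chi(\Gamma)$, which is a finite cyclic group or the unit circle, and let $d\zeta$ be its Haar probability measure. Then

$$
\begin{aligned}
f_{\rm av}(z,U)&=\int_{\mathbb S}f(z,\operatorname{Re}(\zeta RU))\,d\zeta,\\
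g_{\rm av}(z,U)&=c\int_{\mathbb S}\zeta^{-1}Lg(z,\operatorname{Re}(\zeta RU))\,d\zeta .
\end{aligned}
$$

For $\theta_*=0$ these are simply $f(z,RU)$ and $Lg(z,RU)$. For $\zeta\in\mathbb S$ we have $f_{\rm av}(z,\zeta U)=f_{\rm av}(z,U)$ and $g_{\rm av}(z,\zeta U)=\zeta g_{\rm av}(z,U)$. We shall also use

$$
c\int_{\mathbb S}\zeta^{-1}\operatorname{Re}(\zeta x)\,d\zeta=x,\qquad x\in\mathbb K^m.\tag{5}
$$

### B. Well-posedness

If $y_0$ is continuous and $y_0(0)=G_1y_0(1)+\varepsilon g(z_0,y_0(1))$, the method of steps gives a unique global continuous solution of (1). These are the solutions that we consider.

By (A3), homogeneity and compactness, $|e^{-tD(\kappa)}|\le Ce^{-t|\kappa|^2/C}$. Duhamel's formula for the derivatives then shows that $e^{-D(\cdot)}$ is a Schwartz function. The inverse Fourier transform $K(t,\cdot)$ of $e^{-tD(\cdot)}$ satisfies $K(t,\xi)=t^{-d/2}K(1,\xi/\sqrt t)$, has integral $I_k$, and obeys

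$$
|K|+\sqrt t\,|\nabla K|+t|K_t|\le Ct^{-d/2}(1+|\xi|/\sqrt t)^{-d-1}.\tag{6}
$$

Thus $H_tV=K(t,\cdot)*V$ is a bounded strongly continuous semigroup on $AP=AP(\mathbb R^d;\mathbb K^k)$. System (4) has unique global mild solutions in $\mathbb R^n\times AP$, which depend continuously on the data. With $\mathcal N=|Z(0)|+\|U(0)\|$, we have $|Z|+|\dot Z|+\|U\|\le C\mathcal N$ on $[0,T]$, and

$$
|U(t',\xi')-U(t,\xi)|\le C\mathcal N\,\frac{|\xi'-\xi|+\sqrt{t'-t}}{\sqrt t},\qquad 0<t\le t'\le T.\tag{7}
$$

Indeed, (6) and the integral equation give $\|\nabla U(t)\|\le C\mathcal N/\sqrt t$. For the time increment, use $U(t')=H_{t'-t}U(t)+O(\mathcal N(t'-t))$ and $\|H_sV-V\|\le C\sqrt s\,\|\nabla V\|$.

### C. Exponential stability

**Definition II.2.** System (4) is *globally exponentially stable* if there are $C,\nu>0$ such that all its solutions satisfy
$$|Z(t)|+\|U(t)\|\le Ce^{-\nu t}(|Z(0)|+\|U(0)\|),\qquad t\ge0.$$
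System (1) is *uniformly globally exponentially stable* if there are $C,\nu,\varepsilon_*>0$ such that the same estimate holds for $|z(t)|+\|y(\cdot,t)\|$ whenever $0<\varepsilon\le\varepsilon_*$. The *local* notions require these estimates only for initial data in some ball around the origin, with radius independent of $\varepsilon$.

## III. MAIN RESULTS

Our first result identifies (4) as the singular limit of (1).

**Theorem III.1.** Under Assumption II.1, there are a constant $C_0$ and a function $\delta(\varepsilon)\to0$, with $\delta(\varepsilon)=O(\sqrt\varepsilon)$ if $\mathbb S$ is finite, such that the following holds.

**(a)** Let $T>0$ and let $\varepsilon$ be small enough, depending on $T$. For every solution of (1), there is a solution of (4) with $Z(0)=z_0$ and $\|U(0)\|\le C_0\|y_0\|$ such that

$$
|z(t)-Z(t)|+\sqrt{\varepsilon\gamma}\;\big|y(1,\varepsilon\gamma)-[U]_\varepsilon(\gamma)\big|\le C\delta(\varepsilon)\,(|z_0|+\|y_0\|)
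$$

for all $t\in[0,T]$ and $\gamma\in\Gamma\cap[0,T/\varepsilon]$.

**(b)** For every solution of (4), there are solutions $(z^\varepsilon,y^\varepsilon)$ of (1) with $z^\varepsilon(0)=Z(0)$ and $\limsup_{\varepsilon\to0}\|y_0^\varepsilon\|\le C_0\|U(0)\|$ such that $z^\varepsilon\to Z$ locally uniformly and
$$y^\varepsilon(1,\varepsilon\gamma)-[U]_\varepsilon(\gamma)\to0,$$
uniformly for $(\varepsilon\gamma,\sqrt\varepsilon\gamma^\star)$ in compact subsets of $(0,\infty)\times\mathbb R^d$.

Part (a) requires neither smoothness nor preparation of $y_0$. It controls the whole state $y$, by (2) and the density of $\Gamma$. Our second result is the stability principle.

**Theorem III.2.** Under Assumption II.1, system (1) is uniformly globally exponentially stable if and only if (4) is globally exponentially stable. The same equivalence holds for the local notions.

The idea of the proof is that, on the lattice $\mathcal L$, equation (2) is a stable and consistent difference scheme for (4). Call *free response* of $y_0$ the solution $w^0$ of $\mathcal Mw^0=0$ on $[0,\infty)$ with $w_j^0(s)=y_{0,j}(1-s/\tau_j)$ for $0\le s<\tau_j$. Both parts of Theorem III.1 will follow from the next comparison, in which $HV$ denotes the function $(t,\xi)\mapsto H_tV(\xi)$.

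**Proposition III.3.** Let $T>0$ and let $\varepsilon$ be small enough. Let $(z,y)$ solve (1), and let $(Z,U)$ solve (4) with $Z(0)=z_0$. Suppose that
$$|w^0(\gamma)-[HU(0)]_\varepsilon(\gamma)|\le\mu\,(\varepsilon\gamma+\varepsilon)^{-1/2}\quad\text{on }\Gamma\cap[0,T/\varepsilon].$$
Then, for these $\gamma$ and for $t\in[0,T]$,
$$
|z(t)-Z(t)|+\sqrt{\varepsilon\gamma+\varepsilon}\,|w(\gamma)-[U]_\varepsilon(\gamma)|\le C\mu+C\delta(\varepsilon)(|z_0|+\|U(0)\|).
$$

We prepare its proof with three lemmas. Let $\mathcal T$ be the operator that delays the $j$th component by $\tau_j$. On functions that vanish near $-\infty$, the inverse of $\mathcal M$ is $\sum_{N\ge0}(\mathcal TG_1)^N\mathcal T$. It is a convolution
$$(\mathcal G*q)(s)=\sum_{\gamma\in\Gamma}\mathcal G(\gamma)q(s-\gamma),$$
where the real matrix function $\mathcal G$ has locally finite support in $(0,\infty)$. Put $K_1(s,\xi)=K(s,\xi)$ for $s\ge1$ and $K_1=0$ otherwise.

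**Lemma III.4.** The remainder $\mathcal E(\gamma)=\mathcal G(\gamma)-c\operatorname{Re}\big(\chi(\gamma)RK_1(\gamma,\gamma^\star)L\big)$ satisfies
$$|\mathcal E(\gamma)|\le C(1+\sqrt\gamma+|\gamma^\star|)^{-d-1},\qquad\gamma\ge0.$$
Consequently, for $s\ge0$,

$$
\sum_{s\le\gamma\le s+1}\big(|\mathcal G(\gamma)|+|K_1(\gamma,\gamma^\star)|\big)\le C,\qquad
\sum_{s\le\gamma\le s+1}|\mathcal E(\gamma)|\le\frac{C}{\sqrt{1+s}}.\tag{8}
$$

*Proof. Step 1: an integral formula.* Given $\theta\in\mathbb T^r$, choose $\omega_N$ with $\omega_N\beta\to\theta$. By (A1), the functions $\lambda\mapsto\det M(\omega_N\beta-i\lambda\beta)$ have no zero in $\operatorname{Re}\lambda>0$. Their limit is nonzero for large real $\lambda$. By Hurwitz's theorem, $M(\theta-i\alpha\beta)$ is therefore invertible for all $\alpha>0$.

For large $\alpha$, the series defining $\mathcal G$ gives

$$
\mathcal G(\beta\cdot\ell)=(2\pi)^{-r}\int_{\mathbb T^r}e^{i(\theta-i\alpha\beta)\cdot\ell}M(\theta-i\alpha\beta)^{-1}d\theta.\tag{9}
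$$

The $\alpha$-derivative of the right side is the integral of a $\theta$-derivative, so it vanishes. Thus (9) holds for all $\alpha>0$.

Near $\theta_*$, write $\theta=\theta_*+\omega\beta+\Pi^T\kappa$. This change of variables has Jacobian one, and $e^{i\theta\cdot\ell}=\chi(\gamma)e^{i(\omega\gamma+\kappa\cdot\gamma^\star)}$. With $\varrho=|\alpha+i\omega|^{1/2}+|\kappa|$, the Schur complement at $\theta-i\alpha\beta$ is
$$(\alpha+i\omega)I_k+D(\kappa)+O(\varrho^3).$$
By (A3) and homogeneity, its principal part has inverse bounded by $C\varrho^{-2}$ for $\alpha\ge0$. For small $\alpha$, the integrand of (9) is hence bounded near $\theta_*$ by a constant times $(|\omega|+|\kappa|^2)^{-1}$. This is integrable because $d\ge1$. The same holds near $-\theta_*$, so (9) is valid with $\alpha=0$.

*Step 2: the singularity.* Now let $\alpha=0$ and $p=i\omega I_k+D(\kappa)$. Say that $F$ has order $j$ if
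$$|\partial_\omega^a\partial_\kappa^{b}F|\le C_{a,b}\,\varrho^{\,j-2a-|b|}$$
near the origin, for all $a$ and $b$. Orders add under products. By Taylor's formula, $S$ and $p$ have order $2$, $S-p$ has order $3$, the differences $R(\eta)-R$ and $L(\eta)-L$ have order $1$, and $E$ has order $0$. Differentiating the inverses shows that $S^{-1}$ and $p^{-1}$ have order $-2$. Since $S^{-1}-p^{-1}=-S^{-1}(S-p)p^{-1}$, formula (3) shows that
$$F=\psi\,(M^{-1}-Rp^{-1}L)$$
has order $-1$. Here $\psi$ is a smooth cutoff with small support, equal to one near the origin.

Decompose $F$ into smooth dyadic pieces supported where $\varrho\asymp2^{-N}$, $N\ge0$. Such a piece has size $O(2^N)$ on a set of measure $O(2^{-N(d+2)})$. Put $X=\sqrt{|s|}+|\xi|$. Integration by parts bounds the inverse Fourier transform of the piece at $(s,\xi)$ by
$$C2^{-N(d+1)}(1+2^{-N}X)^{-d-2}.$$
The sum over $N$ is at most $C(1+X)^{-d-1}$.

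*Step 3: the principal term.* The function $p^{-1}$ is the Fourier transform of $K$, extended by zero to $s\le0$. All sufficiently high derivatives of $(1-\psi)p^{-1}$ are integrable. Hence the inverse transform of $\psi p^{-1}$, which is bounded, differs from $K$ by a rapidly decreasing function as $X\to\infty$. So does $K_1$, since $K(1,\cdot)$ is a Schwartz function.

The contribution of $\theta_*$ to (9) is thus $\chi(\gamma)RK_1(\gamma,\gamma^\star)L$, up to the stated error. It is real if $c=1$. If $c=2$, the point $-\theta_*$ contributes the complex conjugate. The rest of $M^{-1}$ is smooth on $\mathbb T^r$ and has rapidly decreasing Fourier coefficients. This proves the pointwise bound. Finally, each unit cube contains a bounded number of points of $\mathcal L$, so (8) follows from this bound and (6). ∎

Extended by zero to $s<0$, a free response satisfies $w^0=\mathcal G*\mathcal Mw^0$, with $\mathcal Mw^0$ supported in $[-\max\tau_j,0)$. Thus $\|w^0\|\le C\|y_0\|$ for all time, by (8). Moreover,

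$$
w=w^0+\varepsilon\,\mathcal G*q,\qquad q(s)=\mathbf 1_{s\ge0}\,g(z(\varepsilon s),w(s)).\tag{10}
$$

For small $\varepsilon$, (8), (10) and the discrete Gronwall inequality give

$$
|z(t)|+\|y(\cdot,t)\|\le C(|z_0|+\|y_0\|),\qquad 0\le t\le T.\tag{11}
$$

The second lemma relates averages in time to averages in $\xi$. For a function $\phi$ on $\Gamma\cap[0,s]$, write
$$\mathcal S_X^s\phi=(2X)^{-d}\sum_{0\le\gamma\le s,\ |\gamma^\star|_\infty\le X}\phi(\gamma).$$

**Lemma III.5.**

(i) If $\phi\in C_c(\mathbb R)$ and $\varphi\in C_c(\mathbb R^d)$, then $\xi\mapsto\sum_\gamma\phi(\gamma)\varphi(\xi-\gamma^\star)$ is almost periodic, with mean $\int\phi\int\varphi$.

(ii) If $\phi$ is continuous on $[0,s]$, then $\mathcal S_X^s\phi\to\int_0^s\phi$ as $X\to\infty$.

(iii) Fix $\varepsilon>0$ and $j\in\{0,1\}$. Let $\Omega_j^\varepsilon$ be the set of $\kappa$ for which there is $\omega\in\mathbb R$ with $\chi(\gamma)^je^{i\sqrt\varepsilon\kappa\cdot\gamma^\star}=e^{i\omega\gamma}$ on $\Gamma$. Then $\Omega_j^\varepsilon$ is dense in $\mathbb R^d$.

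*Proof.* The function $\sum_\gamma\phi(\gamma-s)\varphi(\xi-\gamma^\star)$ is continuous and $\mathcal L$-periodic. It is therefore a uniform limit of linear combinations of characters $e^{i(\omega s+\kappa\cdot\xi)}$ of $\mathbb R^{1+d}/\mathcal L$. If $\kappa=0$, then $\omega\Gamma\subset2\pi\mathbb Z$, so $\omega=0$. The mean along $s=0$ thus equals the mean over the torus, which proves (i).

Taking $\int\varphi=1$ and averaging over cubes gives $(2X)^{-d}\sum_{|\gamma^\star|_\infty\le X}\phi(\gamma)\to\int\phi$ for $\phi\in C_c(\mathbb R)$. Approximation from above and below gives (ii).

The condition in (iii) means that $j\theta_*+\sqrt\varepsilon\,\Pi^T\kappa\in\mathbb R\beta+2\pi\mathbb Z^r$. The latter set is dense and invariant under $\mathbb R\beta$, and $\mathbb R^r=\mathbb R\beta\oplus\operatorname{ran}\Pi^T$. ∎

We now define $\delta$. Let $e_N$ be the supremum, over real 1-Lipschitz functions $\phi$ on $\mathbb S$, of
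$$\Big|N^{-r}\sum_{\ell\in\{0,\dots,N-1\}^r}\phi(e^{i\theta_*\cdot\ell})-\int_{\mathbb S}\phi\,d\zeta\Big|.$$
Summing geometric series for $\phi(\zeta)=\zeta^j$ gives weak convergence to Haar measure, so $e_N\to0$ by the Arzelà–Ascoli theorem. If $\mathbb S$ is finite, then $e_N=0$ for $N=\#\mathbb S$. Set
$$\delta(\varepsilon)=\min_{N\ge1}\big(N\sqrt\varepsilon+e_N\big).$$

**Lemma III.6.** Let $t_0\in\{-1,0\}$ and let $\varepsilon$ be small enough. Let $\Psi(t,\xi,\zeta)$ be a continuous real vector function on $[t_0,T]\times\mathbb R^d\times\mathbb S$. Suppose that it is bounded by $\mathcal N$, is $\mathcal N$-Lipschitz in $\zeta$, is almost periodic in $\xi$, and satisfies
$$|\Psi(t',\xi',\zeta)-\Psi(t,\xi,\zeta)|\le\mathcal N\,\frac{|\xi'-\xi|+\sqrt{t'-t}}{\sqrt{t-t_0}},\qquad t_0<t\le t'.$$
Put $\Psi^\varepsilon(\gamma)=\Psi(\varepsilon\gamma,\sqrt\varepsilon\gamma^\star,\chi(\gamma))$ for $t_0\le\varepsilon\gamma\le T$, and $\Psi^\varepsilon=0$ elsewhere.

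(i) If $\Psi$ has values in $\mathbb R^m$, then $|\varepsilon\,\mathcal G*\Psi^\varepsilon-[W]_\varepsilon|\le C\mathcal N\delta(\varepsilon)$ for $t_0\le\varepsilon\gamma\le T$, where
$$W(t)=\int_{t_0}^tH_{t-t'}\Big(c\int_{\mathbb S}\zeta^{-1}L\Psi(t',\cdot,\zeta)\,d\zeta\Big)dt'.$$

(ii) If $t_0=0$ and $0\le t\le T$, then
$$\limsup_{X\to\infty}\Big|\varepsilon\,\mathcal S_X^{t/\varepsilon}\Psi^\varepsilon-\int_0^t\mathfrak M\Big[\int_{\mathbb S}\Psi(t',\cdot,\zeta)\,d\zeta\Big]dt'\Big|\le C\mathcal N\delta(\varepsilon).$$

*Proof.* Let $N$ attain the minimum defining $\delta$. Tile $\mathbb R^{1+d}$ by the images, under $\ell\mapsto(\beta\cdot\ell,\Pi\ell)$, of the cubes $N\ell'+[0,N)^r$ with $\ell'\in\mathbb Z^r$. Each tile has volume $N^r$, contains $N^r$ points of $\mathcal L$, and has diameter at most $C_1N$, where $C_1\ge1$.

For a function $\Phi(s,\xi,\zeta)$, let $\operatorname{osc}\Phi(s,\xi)$ be its oscillation on the ball of radius $C_1N$ around $(s,\xi)$, maximized over $\zeta$. Let $\operatorname{Lip}\Phi(s,\xi)$ be its Lipschitz constant in $\zeta$. In the sum over one tile, freeze the first two arguments at an arbitrary point of the tile and apply the definition of $e_N$. Averaging over that point and summing over tiles gives

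$$
\Big|\sum_{\gamma'\in\Gamma}\Phi(\gamma',\gamma'^\star,\chi(\gamma'))-\iiint\Phi\,d\zeta\,d\xi\,ds\Big|\le C\iint(\operatorname{osc}\Phi+e_N\operatorname{Lip}\Phi)\,d\xi\,ds.\tag{12}
$$

For (i), fix $\gamma$ and put $s_0=t_0/\varepsilon$. By (8), the remainder $\mathcal E$ contributes at most $C\mathcal N\sqrt\varepsilon$. Since $\Psi$ is real, it remains to compare the sum and the integral of
$$\Phi=\varepsilon c\,K(\gamma-s,\gamma^\star-\xi)\,\zeta^{-1}L\Psi(\varepsilon s,\sqrt\varepsilon\xi,\zeta).$$
The sum runs over $s_0\le s\le\gamma-1$. The integral runs over $s_0\le s\le\gamma$ and equals $W(\varepsilon\gamma,\sqrt\varepsilon\gamma^\star)$, by the scaling of $K$.

Let $N_1=4(C_1N)^2$, and replace $\Phi$ by zero outside $s_0+N_1\le s\le\gamma-N_1$. By (6) and (8), this changes the sum and the integral by at most $C\mathcal N\varepsilon N^2$. Within distance $2C_1N$ of the remaining strip we have $C_1N\le\sqrt{\gamma-s}$. The majorant in (6) therefore varies by a bounded factor on the balls defining the oscillation.

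Balls that meet an edge of the strip contribute at most $C\mathcal N\varepsilon N$ to (12). The rest contributes at most
$$C\mathcal N\varepsilon\int_{s_0}^{\gamma}\Big(\frac N{\sqrt{\gamma-s}}+\frac N{\sqrt{s-s_0}}+e_N\Big)ds\le C\mathcal N(N\sqrt\varepsilon+e_N).$$
As $\varepsilon N^2\le\delta(\varepsilon)^2$, this proves (i).

For (ii), apply (12) to $\varepsilon(2X)^{-d}\Psi(\varepsilon s,\sqrt\varepsilon\xi,\zeta)$, restricted to $N_1\le s\le t/\varepsilon$ and $|\xi|_\infty\le X$. The lateral boundary contributes $O(1/X)$ for fixed $\varepsilon$, and the other terms are bounded as above. ∎

*Proof of Proposition III.3.* Put $\mathcal N=|z_0|+\|U(0)\|$. For $\nu\ge1$, consider the finite quantity
$$Y=\sup_{t\le T}e^{-\nu t}|z(t)-Z(t)|+\sup_{0\le\varepsilon\gamma\le T}e^{-\nu\varepsilon\gamma}\sqrt{\varepsilon\gamma+\varepsilon}\,|w(\gamma)-[U]_\varepsilon(\gamma)|.$$
We express $w$ by (10). By Lemma III.5(ii), we can also express $z$ as
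$$z(t)=z_0+\lim_{X\to\infty}\varepsilon\,\mathcal S_X^{t/\varepsilon}f(z(\varepsilon\,\cdot),w(\cdot)).$$

In both sums, replace $(z,w)$ by $(Z,[U]_\varepsilon)$. In each of them, the total weight of a unit time interval is at most $C\varepsilon$. If $\nu\varepsilon\le1$, the error at time $t$ is therefore at most
$$CY\varepsilon\sum_{0\le j\le t/\varepsilon}\frac{e^{\nu\varepsilon j}}{\sqrt{\varepsilon(j+1)}}\le C\nu^{-1/2}e^{\nu t}Y,$$
with $C$ independent of $\nu$.

By (7), Lemma III.6 applies to $g(Z,\operatorname{Re}(\zeta RU))$ and to $f(Z,\operatorname{Re}(\zeta RU))$, with constant $C\mathcal N$. It identifies the new sums with the integral terms of the mild form of (4), up to $C\mathcal N\delta(\varepsilon)$. Together with the hypothesis on $w^0$, this gives
$$Y\le C\mu+C\mathcal N\delta(\varepsilon)+C\nu^{-1/2}Y.$$
Fix $\nu$ so that $C\nu^{-1/2}\le\frac12$, and take $\varepsilon\le1/\nu$. ∎

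*Proof of Theorem III.1(a).* Put $\mathcal N=|z_0|+\|y_0\|$, and extend $w^0$ by $(1+s)_+y_0(1)$ for $s<0$. On $s<0$, the function $b_0=\mathcal Mw^0$ is continuous, has bounded support, and has left limit
$$b_0(0^-)=y_0(0)-G_1y_0(1)=O(\varepsilon\mathcal N).$$
Set $b(s)=b_0(s)-(1+s)_+b_0(0^-)$ for $s<0$, and $b(s)=0$ otherwise. Then $b$ is continuous, is supported in a fixed interval, is linear in $y_0$, and satisfies $\|b\|\le C\|y_0\|$. By (8), $w^0=\mathcal G*b+O(\varepsilon\mathcal N)$.

Fix $\varphi\in C_c(\mathbb R^d)$ with integral one, and define

$$
U(0,\sqrt\varepsilon\,\xi)=c\sum_{\gamma'\in\Gamma}\varphi(\xi-\gamma'^\star)\,\chi(\gamma')^{-1}Lb(\gamma').\tag{13}
$$

Clearly $\|U(0)\|\le C_0\|y_0\|$. Writing $\theta_*=\omega_*\beta+\Pi^T\kappa_*$, the right side is $e^{-i\kappa_*\cdot\xi}$ times a function of the type in Lemma III.5(i). So it belongs to $AP$.

For $\gamma\ge1$, the quantity $[HU(0)]_\varepsilon(\gamma)$ is obtained from $\mathcal G*b(\gamma)$ by two operations. One drops $\mathcal E$, and one replaces $K(\gamma-\gamma',\gamma^\star-\gamma'^\star)$ by $(K(\gamma,\cdot)*\varphi)(\gamma^\star-\gamma'^\star)$. By (8) and (6), each operation costs at most $C\mathcal N/\sqrt\gamma$. For $\gamma\le1$, both quantities are $O(\mathcal N)$. Proposition III.3 thus applies with $\mu=C\sqrt\varepsilon\,\mathcal N$. ∎

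*Proof of Theorem III.1(b).* By a diagonal argument, it suffices to fix $T$ and to make the upper limits of the errors arbitrarily small. By continuous dependence, we may then assume that
$$U(0,\xi)=\Phi(\kappa_1\cdot\xi,\dots,\kappa_J\cdot\xi),$$
where $\Phi$ is a trigonometric polynomial on $\mathbb T^J$ and the $\kappa_j$ are independent over $\mathbb Z$. Fix $\rho\in(0,1)$. In this proof, $O(\cdot)$ may depend on $(Z,U)$.

*Step 1: adjusting the frequencies.* Choose a smooth $\mathbb K$-valued function $a$ on the unit circle such that:

- $|a|\le1$ and $a(1)=1$;
- $a(\zeta u)=\zeta a(u)$ for $\zeta\in\mathbb S$;
- $a(u)\in\mathbb S$ outside a set of measure $\rho$.

If $\mathbb S$ is the circle, take $a(u)=u$. Otherwise, take the nearest element of $\mathbb S$, multiplied by an $\mathbb S$-invariant cutoff near the points of discontinuity.

By Lemma III.5(iii), we can choose $\kappa_0^\varepsilon\in\Omega_1^\varepsilon\setminus\{0\}$ and $\kappa_j^\varepsilon\in\Omega_0^\varepsilon$ with $\kappa_0^\varepsilon\to0$ and $\kappa_j^\varepsilon\to\kappa_j$. Let $(Z^\varepsilon,U^\varepsilon)$ solve (4) with initial data $Z(0)$ and
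$$V^\varepsilon(\xi)=a(e^{i\kappa_0^\varepsilon\cdot\xi})\,\Phi(\kappa_1^\varepsilon\cdot\xi,\dots,\kappa_J^\varepsilon\cdot\xi).$$
By construction, $\gamma\mapsto\chi(\gamma)V^\varepsilon(\sqrt\varepsilon\gamma^\star)$ extends to a smooth function on $\mathbb R$.

The function $U^\varepsilon$ is the restriction, along $\xi\mapsto(\kappa_j^\varepsilon\cdot\xi)_{j=0}^J$, of a solution of (4) lifted to $C(\mathbb T^{J+1})$. In the lifted system, $H_t$ acts by
$$F\mapsto\int K(t,\xi)\,F\big(\cdot-(\kappa_j^\varepsilon\cdot\xi)_j\big)\,d\xi.$$
The mean $\mathfrak M$ becomes the probability measure whose Fourier coefficient at $q\in\mathbb Z^{J+1}$ is $1$ if $\sum q_j\kappa_j^\varepsilon=0$, and $0$ otherwise.

As $\varepsilon\to0$, these operators converge strongly, uniformly for $t\le T$. The measures converge weakly to normalized Lebesgue measure, because each fixed $q\ne0$ eventually fails the relation. The solution $(\tilde Z,\tilde U)$ of the limiting lifted system has compact range on $[0,T]$. It therefore satisfies the $\varepsilon$-dependent integral equations up to $o(1)$, and Gronwall's inequality gives uniform convergence of the lifted solutions.

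In the limit there is no diffusion in the first angle $\phi_0$. Whenever $a(e^{i\phi_0})\in\mathbb S$, equivariance and uniqueness give $\tilde U(t,\phi_0,\cdot)=a(e^{i\phi_0})\tilde U(t,0,\cdot)$. Hence $(\tilde Z,\tilde U(\cdot,0,\cdot))$ solves the lifted equations of $(Z,U)$, with an additional term $O(\rho)$ in the ODE. Consequently $(Z^\varepsilon,U^\varepsilon)$ is within $O(\rho)+o(1)$ of $(Z,U)$, uniformly for $t\le T$ and bounded $\xi$.

*Step 2: realizing the datum.* Let $\psi\ge0$ be smooth, supported in $(-\rho,0)$, with integral one. Apply Lemma III.6(i), with $t_0=-1$, to
$$\Psi=\psi(t)\operatorname{Re}(\zeta L^+V^\varepsilon(\xi)).$$
The function $u=\varepsilon\,\mathcal G*\Psi^\varepsilon$ extends continuously to $\mathbb R$, and $\mathcal Mu=0$ for $s\ge0$. By (5), for $0\le\varepsilon\gamma\le T$,
$$u=[H\tilde V^\varepsilon]_\varepsilon+o(1),\qquad \tilde V^\varepsilon=\int\psi(t')H_{-t'}V^\varepsilon\,dt'.$$
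Here $\|\tilde V^\varepsilon\|\le C\|U(0)\|$, and $\limsup_{\varepsilon\to0}\|\tilde V^\varepsilon-V^\varepsilon\|=O(\sqrt\rho)$.

Define
$$y^\varepsilon_{0,j}(x)=u_j((1-x)\tau_j)+\varepsilon(1-x)g_j(Z(0),u(0)).$$
This datum is compatible, and its free response is $u+O(\varepsilon)$. It satisfies $\limsup\|y_0^\varepsilon\|\le C_0\|U(0)\|$, where $C_0$ is independent of $T$ and $\rho$. Proposition III.3 compares the corresponding solution with $(Z^\varepsilon,U^\varepsilon)$, with $\limsup\mu=O(\sqrt\rho)$. Since $\rho$ is arbitrary, the proof is complete. ∎

*Proof of Theorem III.2.* Suppose that (4) is exponentially stable with rate $\nu$. Apply Theorem III.1(a) with horizon $T+1$, where $T\ge1$. By (2) and the density of $\Gamma$,
$$|z(T)|+\|y(\cdot,T)\|\le\big(C'e^{-\nu T}+C\delta(\varepsilon)\big)(|z_0|+\|y_0\|),$$
where $C'$ does not depend on $T$. Choose $T$, and then $\varepsilon_*$, so that the factor is at most $\frac12$. Iterating this estimate and using (11) gives uniform exponential stability. In the local case, the iterates remain in the small ball in which we start.

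Conversely, suppose that (1) is uniformly exponentially stable. Every $(t,\xi,\zeta)\in(0,\infty)\times\mathbb R^d\times\mathbb S$ is a limit, as $\varepsilon\to0$, of points $(\varepsilon\gamma,\sqrt\varepsilon\gamma^\star,\chi(\gamma))$. Indeed, one can choose $\gamma$ in the tile containing $(t/\varepsilon,\xi/\sqrt\varepsilon)$, because $N\sqrt\varepsilon\to0$ and $e_N\to0$. Theorem III.1(b) then gives
$$|Z(t)|+|\operatorname{Re}(\zeta RU(t,\xi))|\le Ce^{-\nu t}(|Z(0)|+C_0\|U(0)\|),$$
with the stability constants of (1). In the local case this holds for small data. We conclude by (5) and the injectivity of $R$. ∎

## IV. COMPARISON WITH RESPECT TO THE LUMPED MODEL

The lumped model is the ODE obtained by restricting (4) to functions $U$ that do not depend on $\xi$. It is correct for a fixed initial condition on a fixed time interval.

**Proposition IV.1.** Let $z_0$ be fixed, and let the compatible data $y_0^\varepsilon$ converge uniformly as $\varepsilon\to0$. Then $z^\varepsilon$ converges locally uniformly to the component $Z$ of a solution of the lumped model.

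*Proof.* The right side of (13) is a bounded linear function of $y_0$ that does not involve $\varepsilon$. It therefore converges to some $V\in AP$. Approximation by trigonometric polynomials shows that $\|H_sV-\mathfrak MV\|\to0$ as $s\to\infty$. Hence
$$\sup_{t\le T}\sqrt{t+\varepsilon}\,\|H_{t/\varepsilon}V-\mathfrak MV\|\to0.$$
Proposition III.3 applies to the constant datum $\mathfrak MV$, with $\mu\to0$. ∎

The limits $\varepsilon\to0$ and $t\to\infty$ do not commute, however. Suppose that $f$ and $g$ are differentiable at the origin, with linear parts $Az+By$ and $G_2z+G_3y$. Set $J=LG_3R$, and
$$
\mathcal A=\begin{bmatrix}A&BR\\LG_2&J\end{bmatrix}\ \text{ if }\theta_*=0,\qquad
\mathcal A=\begin{bmatrix}A&0\\0&J\end{bmatrix}\ \text{ otherwise}.
$$
By (5), $\mathcal A$ is the linearization of the lumped model. The poles of the linearization of (1) are the roots of
$$
\Delta_{\rm full}(\lambda,\varepsilon)=\det\begin{bmatrix}\lambda I_n-A&-B\\-\varepsilon G_2&M(-i\varepsilon\lambda\beta)-\varepsilon G_3\end{bmatrix}.
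$$

**Theorem IV.2.** Let Assumption II.1 hold, and let $f,g$ be differentiable at the origin. Then (1) is uniformly locally exponentially stable if and only if $\mathcal A$ is Hurwitz and
$$J-D(\kappa)\ \text{ is Hurwitz for every }\kappa\in\mathbb R^{r-1}.\tag{14}$$
If some $J-D(\kappa)$ has an eigenvalue $\lambda_0$ with $\operatorname{Re}\lambda_0>0$, then for every small $\varepsilon$ there are infinitely many poles with real part larger than $\frac12\operatorname{Re}\lambda_0$.

*Proof.* On bounded time intervals, the flow of (4) differs from its linearization by $o(|Z(0)|+\|U(0)\|)$. Local exponential stability of (4) is therefore equivalent to exponential stability of its linearization. In the latter, $(Z,\mathfrak MU)$ evolves according to $\mathcal A$, and $U-\mathfrak MU$ evolves by the Fourier multiplier $e^{t(J-D(\kappa))}$.

Exponential stability gives $|e^{t(J-D(\kappa))}|\le Ce^{-\nu t}$ for $\kappa\ne0$, and for $\kappa=0$ by continuity. So the conditions are necessary.

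Conversely, under (14) the matrices $(J-D(\kappa))/(1+|\kappa|^2)$ lie in a compact set of Hurwitz matrices. Thus $|e^{t(J-D(\kappa))}|\le Ce^{-\nu t(1+|\kappa|^2)}$ for some $\nu>0$. By Duhamel's formula, for $t\ge1$ the $\kappa$-derivatives of order at most $d$ have $L^2$ norm $O(e^{-\nu t/2})$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the convolution kernel has $L^1$ norm $O(e^{-\nu t/2})$. Theorem III.2 now gives the first assertion.

For the second, consider
$$F_\varepsilon(\lambda)=\det\big(M(\theta_*+\sqrt\varepsilon\,\Pi^T\kappa-i\varepsilon\lambda\beta)-\varepsilon G_3\big).$$
In the splitting used for (3), the Schur complement of this matrix is $\varepsilon(\lambda I_k+D(\kappa)-J)+O(\varepsilon^{3/2})$, locally uniformly in $\lambda$. By Hurwitz's theorem, $F_\varepsilon$ has an isolated zero $\lambda_\varepsilon\to\lambda_0$.

Fix a small $\varepsilon$, and choose $\omega_N\to\infty$ with $\omega_N\beta\to\theta_*+\sqrt\varepsilon\,\Pi^T\kappa$ in $\mathbb T^r$. Then
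$$(i\omega_N/\varepsilon)^{-n}\,\Delta_{\rm full}(\lambda+i\omega_N/\varepsilon,\varepsilon)\to F_\varepsilon(\lambda)$$
locally uniformly. A second application of Hurwitz's theorem gives poles $\lambda_\varepsilon+i\omega_N/\varepsilon+o(1)$. ∎

When $J$ is Hurwitz, the failure of (14) is Turing's diffusion-driven instability [18].

## V. ILLUSTRATION

### A. Systems satisfying the assumption

Let $r\ge2$, and let $G_1$ have positive entries and unit row sums. Condition (A1) follows from $|G_1|_\infty=1$. If $M(\theta)x=0$ with $x\ne0$, the row of a component of maximal modulus shows that $x$ is a multiple of $\mathbf 1=(1,\dots,1)^T$. Then $e^{i\ell_j\cdot\theta}=1$ for all $j$, so (A2) holds with $\theta_*=0$.

For (A3), take $R=\mathbf 1$ and $L=q^T$, where $q$ is the positive left eigenvector normalized by $\sum q_j\tau_j=1$. Then $v=\sum q_j\ell_j$. For $\eta\perp v$, put $\phi=(\ell_j\cdot\eta)_j$ and solve $(I_m-G_1)\psi=\phi$. We find

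$$
Q(\eta)=\sum_jq_j\big(\phi_j\psi_j-\tfrac12\phi_j^2\big)=\tfrac12\sum_jq_j\big(\psi_j^2-(G_1\psi)_j^2\big).\tag{15}
$$

This is positive for $\eta\ne0$, by the strict Jensen inequality. The same argument covers block diagonal matrices whose blocks are of this type and share their transit times and their vector $q$.

In particular, let $k$ species circulate in $p$ loops with transit times $\tau_1,\dots,\tau_p$. Let $\bar y^a$ be the average of species $a$ over the $p$ outlets, and impose

$$
y_j^a(0,t)=(1-\alpha_a)y_j^a(1,t)+\alpha_a\bar y^a(t)+\varepsilon h^a(z,\bar y(t)),\qquad 0<\alpha_a\le1.\tag{16}
$$

Here $q=\mathbf 1/(p\bar\tau)$, where $\bar\tau$ is the mean transit time, and $\psi=\phi/\alpha_a$ in (15). We have $\sum_j\tau_j^\star=0$, and we can choose $\Pi$ so that $\sum_j(\kappa\cdot\tau_j^\star)^2=2p|\kappa|^2$. The parabolic equation in (4) becomes

$$
\bar\tau\,U^a_t=\Big(\frac2{\alpha_a}-1\Big)\Delta U^a+h^a(Z,U),\qquad\xi\in\mathbb R^{r-1}.\tag{17}
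$$

Up to the units of time and length, every reaction–diffusion system on $\mathbb R^d$ with positive diagonal diffusion, and with globally Lipschitz kinetics vanishing at the origin, is therefore a reduced order system.

The oscillatory case also occurs. Add a third line to the example of [4] by taking $\tau=(1,2,\sqrt2)$ and $G_1=\mathbf 1\,(1,-\frac12,8^{-1/2})$. With $\beta=(1,\sqrt2)$ and $P(x)=1-x+x^2/2$, the determinant of $M$ is a nonvanishing multiple of $P(e^{-i\theta_1})-8^{-1/2}e^{-i\theta_2}$. The polynomial $P$ has no root in the unit disc, and
$$|P(e^{-i\theta_1})|^2=\tfrac18+2(\cos\theta_1-\tfrac34)^2.$$
The minimum modulus principle gives (A1), and (A2) holds with $\cos\theta_{*,1}=\frac34$.

Near $\theta_*$, taking logarithms shows that the determinant is a nonvanishing multiple of $i(\eta_2+a\eta_1)+b\eta_1^2+O(\eta_1^3)$. The displayed identity gives $\operatorname{Re}b>0$ and $a\in\mathbb R$. Moreover $a\ge0$, since $-a$ is the outward derivative of $\log|P|$ at a minimum. Thus $k=1$ and (A3) holds. Here $\mathbb S$ is the whole circle, because $\frac32$ is not an algebraic integer, and (4) contains an equation of complex Ginzburg–Landau type.

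### B. A Turing instability in two loops

**Example V.1.** In (16), take $p=k=2$, $\tau=(1,\sqrt2)$, $\dot z=-z$, $\alpha_1=1$, $\alpha_2=\alpha$, and
$$h(\bar y)=\begin{bmatrix}1&-2\\2&-3\end{bmatrix}\bar y.$$
The lumped model is exponentially stable and does not depend on $\alpha$. With $b=2/\alpha-1$, the matrix $\bar\tau(J-D(\kappa))$ has negative trace and determinant $b\kappa^4-(b-3)\kappa^2+1$. This determinant is positive for all $\kappa$ exactly when $b<9$.

By Theorem IV.2, the network is uniformly exponentially stable for $\alpha>\frac15$. For $\alpha<\frac15$, it has infinitely many unstable poles for every small $\varepsilon$.

### C. Every rank is a stability threshold

We finally show that the dimension of (4) cannot be lowered in Theorem III.2.

**Theorem V.2.** Let $2\le r_0<p$. There are $k$, coefficients $\alpha_a$, and a globally Lipschitz map $h(\bar y)$ vanishing at the origin such that the network (16), with $\dot z=-z$, has the following property. For all transit times $\tau_1,\dots,\tau_p$ of rank $r\ge2$, and for $\varepsilon$ small enough depending on them:

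- if $r\le r_0$, the origin is globally exponentially stable;
- if $r>r_0$, the origin is locally exponentially stable, but some solution does not tend to zero.

*Proof.* We use a reaction that is switched on only where the solution locally fills a torus of dimension $r_0$.

*Step 1: the kinetics.* For a large integer $P$, let $\mathcal P\subset\mathbb C^{r_0}$ consist of the $P^{r_0}$ vectors whose entries are $P$th roots of unity. Its points are at mutual distance at least $4/P$. Put $\phi_a(u)=(1-P|u-a|)_+$ for $a\in\mathcal P$.

For a wave $u=(\zeta_je^{i\xi_j})_{j\le r_0}$ with $|\zeta_j|=1$, we have $\phi_a(u)\ge\frac12$ on a ball of radius $1/(2P)$ in $\mathbb R^{r_0}$ and on its periodic translates. Hence

$$
\int_1^2e^{-\sigma}e^{\sigma\Delta}\phi_a(u)\,d\sigma\ge3\vartheta,\qquad\vartheta=c_1P^{-r_0},\tag{18}
$$

where $c_1>0$ depends only on $r_0$.

Let $\Theta(v)=\min\{1,(\min_av_a/\vartheta-1)_+\}$, and consider

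$$
\begin{aligned}
\partial_tu_j&=\Delta u_j-u_j+\Theta(v)(3-|u_j|)_+u_j,&&1\le j\le r_0,\\
\partial_tv_a&=P^3(\Delta v_a-v_a+\phi_a(u)),&&a\in\mathcal P.
\end{aligned}\tag{19}
$$

Counting each $u_j$ as two real species, this is (17) with time measured in units of $\bar\tau$. The mixing coefficients are $\alpha=1$ for $u$ and $\alpha=2/(P^3+1)$ for $v$. Near the origin, $\Theta$ and all $\phi_a$ vanish. Theorem IV.2 therefore gives local stability for every $r\ge2$.

*Step 2: the case $d<r_0$.* Let $\mathcal N$ be the norm of the initial datum of (19), and set $t_1=1+(\log\mathcal N)_+$. The last term in the equation of $u_j$ is bounded by $9/4$. So $\|u(t)\|\le e^{-t}\mathcal N+C$ and, as in (7),
$$|u(t',\xi')-u(t,\xi)|\le C(|\xi'-\xi|+|t'-t|^{1/2}),\qquad t,t'\ge t_1,$$
with $C$ independent of $P$. Moreover,
$$v_a(t)=e^{P^3t(\Delta-1)}v_a(0)+\int_0^{P^3t}e^{-\sigma}e^{\sigma\Delta}\phi_a\big(u(t-\sigma/P^3)\big)\,d\sigma.$$

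Fix $t\ge t_1+1$ and $\xi$, and put $X=\log^2P$. The region $\sigma\le X$, $|\xi'-\xi|\le X$ carries all but $Ce^{-X/C}$ of the weight of this integral. On that region, the values of $u$ are covered by $C(XP)^d$ balls of radius $1/P$. Each ball meets a bounded number of the supports of the $\phi_a$.

Since $d<r_0$, for large $P$ some $\phi_a(u)$ vanishes on the whole region. For this $a$ and for large $P$,
$$v_a(t,\xi)\le e^{-2P^3}+Ce^{-X/C}\le\vartheta.$$
Fix such a $P$, which depends only on $r_0$. Then $\Theta(v)=0$ for $t\ge t_1+1$.

From that time on, the solution decays at rate one from a bounded value, because $\phi_a(u)\le2|u|$. Before it, the norm of the solution is at most $C(e^{-t}\mathcal N+1)$. For small $\mathcal N$, the functions $\Theta(v)$ and $\phi_a(u)$ vanish at all times. Together these facts give the bound $Ce^{-t}\mathcal N$ for all data, and Theorem III.2 applies.

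*Step 3: the case $d\ge r_0$.* We first replace $\Theta$ by $1$ in the network. The equations of the $u_j$ then decouple. For $0<\varrho<3$, the function $\bar u_j(t)=\varrho e^{i\omega t/\varepsilon}$ defines a solution provided that
$$\big(1+\varepsilon(2-\varrho)\big)\,\frac1p\sum_{l=1}^pe^{-i\omega\tau_l}=1.$$

Choose $\kappa_j\in\Omega_0^\varepsilon$ within $\varepsilon$ of the $j$th unit vector, with associated frequency $\omega_0$. Put $\omega=\omega_0+\varepsilon\omega'$. For $|\omega'|\le1$, the average above equals
$$1-\varepsilon(1+i\bar\tau\omega')+O(\varepsilon^{3/2}).$$
By the intermediate value theorem, it is real for some $\omega'=O(\sqrt\varepsilon)$. The equation then holds for some $\varrho=1+O(\sqrt\varepsilon)$.

Complete these waves with compatible data for $v$ that take values in $[0,1]$. For small $\varepsilon$ the boundary condition of $v$ is a convex combination, so $v$ remains in $[0,1]$.

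Apply Theorem III.1(a) to this bounded solution, restarted at any time $t_0\ge0$, and use (7). We obtain a solution of (19), with $\Theta=1$, which has the following properties for $1\le t\le2$, uniformly in $t_0$ and $\xi$:
$$u_j=\zeta_je^{i\kappa_j\cdot\xi}+o(1)\ \text{ for some }|\zeta_j|=1,\qquad v_a\ge-o(1).$$
On each ball of fixed radius, $u$ is within $o(1)$ of a wave of the type used in (18). Duhamel's formula on $[1,2]$ therefore gives $v_a\ge3\vartheta-o(1)$ at time $2$.

Returning to the network, we get $\bar v_a(t_0+2\bar\tau)\ge2\vartheta$ for all $a$ and all $t_0\ge0$, provided that $\varepsilon$ is small. Thus $\Theta(\bar v)=1$ from time $2\bar\tau$ on. From that time on, our solution solves the original network, and it does not tend to zero. ∎

## VI. CONCLUSION

For a marginally stable boundary layer satisfying Assumption II.1, the singular limit of (1) is the reaction–diffusion system (4), posed in dimension one less than the rational rank of the transit times. This system approximates all solutions on bounded time intervals and decides uniform exponential stability, both local and global. The lumped model captures only its spatially constant solutions and can give the wrong answer about stability. Our analysis does not cover lossless networks, for which $M$ is singular on a hypersurface, boundary couplings of order one, or speeds that depend on the state.
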